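# On Kruskal summaries for approximate Kalai-Smorodinsky spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which edges of a graph can be discarded without harming the Kalai-Smorodinsky (KS) solution of the Bi-objective Spanning Tree Problem (BSTP), whatever edges are added later. The difficulty is that the KS solution measures each objective from the Utopia point, which moves when edges are added. For integer weights in $\{1,\dots,W\}$, we first prove an exact cut rule. It characterizes the subgraphs that, under all additions, preserve one shifted objective exactly and the other within $1+\varepsilon$. Next, with $\Lambda=\varepsilon^{-1}\log(2+\varepsilon W)$, we give $O(\Lambda)$ edge orders, independent of the graph, whose Kruskal trees together form such a subgraph. For any fixed number $k$ of objectives, $O(\Lambda^{k-1})$ orders suffice. Both counts are optimal when $\varepsilon\le 1/2$ and $W\ge4/\varepsilon$. Thus one pass storing $O(n\Lambda)$ edges of an $n$-vertex graph preserves the KS value over all spanning trees within $1+\varepsilon$. Finally, we show that estimating the KS value over *supported* trees within a factor below 2 in one pass needs $\Omega(n^2)$ bits when $W\ge n^4$.

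**Keywords:** Minimum Spanning Tree Problem · Kalai-Smorodinsky solution · Sparsification · Streaming

## 1 Introduction

In the Bi-objective Spanning Tree Problem (BSTP), every edge has a cost and a time, and a spanning tree should be good for both totals. Nguyen, Nguyen, Nguyen and Vu [12] proposed to select a tree by the Kalai-Smorodinsky (KS) rule [9]. Each total is shifted by its minimum and divided by its range over the efficient trees, and the larger of the two ratios is minimized. They restrict the choice to supported trees, which they explore by running Kruskal's algorithm on weighted sums, and they leave unsupported trees for future work.

For a single objective, Kruskal's algorithm also summarizes the graph: a rejected edge is never needed again, even if other edges arrive. This fact underlies sparsification [4] and streaming algorithms [5] for the Minimum Spanning Tree (MST) problem. We ask for its counterpart in bargaining. *How many runs of Kruskal's algorithm, on edge orders fixed in advance, retain the edges of a nearly optimal KS tree, supported or not?*

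Two known methods come close. Bazgan et al. [2] approximate every solution of a $k$-objective minimization problem within $k+\varepsilon$ by weighted sums, and show that supported solutions cannot beat the factor $k$. Doron-Arad et al. [3] build representative sets for a budgeted matroid problem from minimum-cost bases of geometric classes of the other weight. For spanning trees, that idea gives the factor $1+\varepsilon$, but only for the unshifted totals. Section 2.1 shows that neither method answers our question. The approximation scheme of Aissi et al. [1] for min-max regret does handle shifted totals, but it works on the whole graph.

In this paper, we answer the question up to a constant factor. Weights are integers in $[W]=\{1,\dots,W\}$, the graph has $n$ vertices, $0<\varepsilon\le1$, and
$$\Lambda=\varepsilon^{-1}\log_2(2+\varepsilon W).$$
We show that $O(\Lambda)$ orders suffice for two objectives, and $O(\Lambda^{k-1})$ for a fixed number $k$. Every spanning tree is matched by a tree in the union of the Kruskal trees, with no loss in one shifted objective and within $1+\varepsilon$ in the others. The matching tree may combine edges from several runs. Both counts are optimal for $\varepsilon\le1/2$ and $W\ge4/\varepsilon$.

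To our knowledge, this is the first one-pass summary of near-linear size that gives the factor $1+\varepsilon$ for the KS value, or for min-max regret spanning trees with a fixed number of scenarios. It also reverses the usual comparison between supported and unsupported solutions. For the KS value over supported trees, the best factor attainable in one pass with subquadratic memory has threshold 2, already for $W=n^4$.

Section 2 gives the definitions and proves a cut rule for the BSTP. Section 3 constructs the orders and extends the result to $k$ objectives. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Safe subgraphs for the KS solution

### 2.1 KS solution: definitions and earlier methods

Let $G=(V,E)$ be a connected loopless graph with $|V|=n$. Parallel edges are allowed. Each edge $e$ has $k=d+1\ge2$ weights $w_0(e),\dots,w_d(e)\in[W]$. Let $w_i^*$ be the minimum of $w_i(T)=\sum_{e\in T}w_i(e)$ over the spanning trees $T$. The *Utopia point* is $(w_0^*,\dots,w_d^*)$, and the shifted objectives, or *regrets*, are
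$$R_i(T)=w_i(T)-w_i^*.$$

For the BSTP we write $c=w_0$, $t=w_1$, $P=R_0$ and $Q=R_1$, as in [12]. The shifted *Nadir point* has coordinates
$$P_{max}=\min\{P(T):Q(T)=0\},\qquad Q_{max}=\min\{Q(T):P(T)=0\}.$$
A tree is *supported* if it minimizes a combination of $c$ and $t$ with positive coefficients.

**Definition 1 (KS values [11, 12]).** Let $\rho(T)=\max\{P(T)/P_{max},\,Q(T)/Q_{max}\}$. The *KS value* $\rho^*$ is the minimum of $\rho(T)$ over all spanning trees. The *supported KS value* $\rho^*_{SE}$ is its minimum over supported trees. If some tree minimizes both objectives, it is the KS solution and both values are 0.

The next definition requires one objective to be matched without loss, like the one-exact Pareto sets of Herzel et al. [6]. It also requires robustness to additions, like the composable core-sets of Indyk et al. [8].

**Definition 2 (Safe subgraph).** Let $E$ be a set of weighted edges on $V$, not necessarily connected. A set $H\subseteq E$ is *$\varepsilon$-safe* if the following holds for every set $F$ of new edges on $V$ with weights in $[W]$. For every spanning tree $T\subseteq E\cup F$, there is a spanning tree $T'\subseteq H\cup F$ with
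$$R_0(T')\le R_0(T),\qquad R_i(T')\le(1+\varepsilon)R_i(T)\quad(1\le i\le d),\tag{1}$$
where regrets are computed in $(V,E\cup F)$.

Three examples show why the earlier methods do not give safe subgraphs.

- *Weighted sums.* Take three parallel edges with regrets $(0,2K)$, $(2K,0)$ and $(K+1,K+1)$, with $K$ large. The third edge is in no supported tree. Even the union of all supported trees therefore loses a factor close to 2.
- *Geometric classes.* Adding a large constant to all times changes no regret, but it can put all edges in the same class. Only a minimum-cost tree is then kept.
- *Reweighting.* Regret is not a sum of nonnegative edge weights in general. In a triangle with times $1,2,2$, every edge lies in a tree of regret 0, but one tree has regret 1.

### 2.2 A cut rule for BSTP

Orient the edges arbitrarily, and let $\vec e\in\mathbb R^V$ be the signed incidence vector of $e$. These vectors lie in the space $\mathcal U$ of vectors with coordinate sum zero. A set of edges is a spanning tree exactly when its vectors form a basis of $\mathcal U$. We write $\langle A\rangle$ for the span of the vectors of an edge set $A$. If $A$ contains a path between the ends of $e$, then $\vec e\in\langle A\rangle$.

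Our exchange tool is the linear case of Rado's theorem on independent transversals [14].

**Lemma 1.** *Let $(y_e)_{e\in T}$ be a basis of $\mathcal U$.*

1. *If each $y_e$ is a linear combination of a finite set $A_e\subseteq\mathcal U$, then one can choose a vector from each $A_e$ so as to obtain a basis.*
2. *If $y_e\in\langle f\in E:w_i(f)\le b_e\rangle$ for every $e$, then $\sum_e b_e\ge w_i^*$.*

*Proof.* Expand the nonzero determinant of $(y_e)$ by multilinearity. Some term is nonzero, which proves the first part. In the second part, the chosen vectors form a spanning tree of weight at most $\sum_e b_e$. □

Call an edge *cheap* if all its weights equal 1. Cheap edges let us isolate a single cut.

**Lemma 2.** *Let $F_0$ be a spanning forest of cheap edges with two components, and let $D$ be the cut between them. Every spanning tree $T$ contains an edge $h\in D$ such that $F_0+h$ is at least as good as $T$ in every objective. Moreover, $R_i(F_0+h)=w_i(h)-\min_{f\in D}w_i(f)$ for all $h\in D$.*

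*Proof.* Take any $h\in T\cap D$. The other $n-2$ edges of $T$ have all weights at least 1. Both statements follow. □

We can now characterize the safe subgraphs of the BSTP. A tree crosses many cuts, but the errors allowed on the individual cuts do not accumulate.

**Theorem 1 (Cut rule).** *Let $k=2$. A set $H\subseteq E$ is $\varepsilon$-safe if and only if, for every cut $D$ of $(V,E)$ and every $e\in D$, there is an edge $h\in D\cap H$ with*
$$c_h\le c_e\quad\text{and}\quad t_h\le t_e+\varepsilon\Big(t_e-\min_{f\in D}t_f\Big).\tag{2}$$

*Proof.* Suppose that $H$ is safe, and let $e\in D$. Let $F$ consist of a cheap spanning tree on each side of $D$. Apply Definition 2 to $T=F+e$, and then apply Lemma 2 to $T'$. This gives an edge $h\in D\cap H$ satisfying (2).

Conversely, suppose that (2) holds. The condition persists when $F$ is added to both $E$ and $H$, since cut minima can only decrease and a new edge can serve as its own $h$. We may therefore assume that $F=\emptyset$.

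Fix a spanning tree $T$. For $e\in T$ and $\beta\in\{0,\dots,W\}$, let
$$X(e,\beta)=\{h\in H:c_h\le c_e,\ t_h\le t_e+\varepsilon\beta\},\qquad Z(e,\beta)=\{f\in E:t_f<t_e-\beta\}.$$
The ends of $e$ are connected in $X(e,\beta)\cup Z(e,\beta)$. Otherwise, some cut $D\ni e$ avoids both sets. Then $\min_{f\in D}t_f\ge t_e-\beta$, so (2) gives an edge of $D\cap X(e,\beta)$, a contradiction. Hence
$$\vec e=x_{e,\beta}+z_{e,\beta},\qquad x_{e,\beta}\in\langle X(e,\beta)\rangle,\quad z_{e,\beta}\in\langle Z(e,\beta)\rangle.$$

Put $y_{e,0}=x_{e,0}$. For $\beta\ge1$, put
$$y_{e,\beta}=x_{e,\beta}-x_{e,\beta-1}=z_{e,\beta-1}-z_{e,\beta}.$$
The sets $X(e,\beta)$ grow with $\beta$, the sets $Z(e,\beta)$ shrink, and times are integers. Therefore, for every $\beta\ge0$,
$$y_{e,\beta}\in\langle X(e,\beta)\rangle\cap\langle f\in E:t_f\le t_e-\beta\rangle.\tag{3}$$

Since $Z(e,W)=\emptyset$, we have $\vec e=\sum_\beta y_{e,\beta}$. By Lemma 1(1), there are indices $\beta_e$ such that $(y_{e,\beta_e})_{e\in T}$ is a basis. We use this basis twice. The second space in (3) and Lemma 1(2) give $\sum_e\beta_e\le Q(T)$. The first space in (3) and Lemma 1(1) give a spanning tree $T'$ with one edge from each $X(e,\beta_e)$. Thus $T'\subseteq H$, $c(T')\le c(T)$, and
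$$t(T')\le t(T)+\varepsilon\sum_e\beta_e\le t(T)+\varepsilon Q(T).\qquad\square$$

## 3 Algorithm for finding a safe subgraph

### 3.1 Algorithm construction

Edges carry distinct labels. An *order* $\prec$ is a total order on all possible labelled weighted edges, so it does not depend on the graph. Let $K_\prec(E)$ be the forest that Kruskal's algorithm builds by scanning $E$ in this order. For a family $\mathcal O$ of orders, the *Kruskal summary* of $E$ is
$$H(E)=\bigcup_{\prec\in\mathcal O}K_\prec(E).$$

We use three standard facts. First, $K_\prec(E)$ contains the first edge of every nonempty cut. Second, it joins the ends of every $e\in E$ by a path of edges $f\preceq e$. Third, an edge rejected in $E$ is also rejected in $E\cup F$, and deleting rejected edges does not change a run. The third fact gives
$$H(E\cup F)=H(H(E)\cup F)\subseteq H(E)\cup F.\tag{4}$$
Summaries can thus be updated and merged any number of times without further error.

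Our orders round the times on a grid and break ties by cost. To serve an edge $e$ in a cut $D$, we need a grid cell that reaches down to the smallest time in $D$ and ends just above $t_e$. As neither value is known in advance, we try all scales and several shifts, in the spirit of Hochbaum and Maass [7].

For $0<\delta\le1$, let $q=1+\lceil2/\delta\rceil$. Let $s_{max}$ be the least $s\in\{1,2,4,\dots\}$ with $s(q-1)\ge W$. The set $\Gamma_\delta$ consists of the functions
$$g_{s,a}(x)=\left\lfloor\frac{\lfloor x/s\rfloor+a}{q}\right\rfloor,\qquad s\in\{1,2,4,\dots,s_{max}\},\quad a\in\{0,\dots,q-1\}.$$
Since $s_{max}\le\max\{1,\delta W\}$, we have $|\Gamma_\delta|=O(\delta^{-1}\log(2+\delta W))$.

### 3.2 Algorithm statement

We first check that $\Gamma_\delta$ contains the cells we need.

**Lemma 3.** *For every $y\in[W]$ and real $\beta\ge0$, there is $g\in\Gamma_\delta$ such that, for all $x\in[W]$,*
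$$g(x)\le g(y)\ \Rightarrow\ x\le y+\delta\beta,\qquad\quad g(x)<g(y)\ \Rightarrow\ x<y-\beta.$$

*Proof.* Take the least $s\in\{1,2,4,\dots\}$ with $s(q-1)\ge\min\{\beta,W\}$. Choose $a$ with $\lfloor y/s\rfloor+a\equiv q-1\pmod q$, and let $g=g_{s,a}$. The integers $x$ with $g(x)=g(y)$ form $q$ consecutive blocks of length $s$, and $y$ lies in the last block.

If $g(x)\le g(y)$, then $x\le y+s-1$. Either $s=1$, or minimality gives $s<2\beta/(q-1)\le\delta\beta$. In both cases $x\le y+\delta\beta$.

If $g(x)<g(y)$, then $x<y-(q-1)s\le y-\min\{\beta,W\}$. Since $x,y\in[W]$, this forces $\beta<W$, and so $x<y-\beta$. □

For the BSTP, let $\mathcal O$ contain the lexicographic orders by the keys $(g(t_e),c_e)$ for $g\in\Gamma_\varepsilon$, together with those by $(c_e,t_e)$ and by $(t_e,c_e)$. Remaining ties are broken by label.

To extract a tree from the summary, we use the following result of Aissi et al. [1]. For a fixed number of nonnegative integer weight functions, a spanning tree minimizing the largest regret within a factor $1+\varepsilon$ can be found in time polynomial in the input size and $1/\varepsilon$.

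---
**Algorithm 1** Find an approximate KS tree in one pass

**Input:** The edges of a connected graph, in any sequence, with $c_e,t_e\in[W]$, and a parameter $\varepsilon\in(0,1]$.
**Output:** A summary $H$ and a spanning tree.

1. $K_\prec\leftarrow\emptyset$ for every $\prec\in\mathcal O$
2. **for** each arriving edge $e$ and each $\prec\in\mathcal O$ **do**
3. &emsp; add $e$ to $K_\prec$, and delete the $\prec$-last edge of the cycle if one appears
4. **end for**
5. $H\leftarrow\bigcup_\prec K_\prec$, and compute $P_{max},Q_{max}$ in $(V,H)$
6. **if** $P_{max}=0$ **then** return $H$ and the tree of the order $(c_e,t_e)$
7. **else** return $H$ and the tree found by [1] in $(V,H)$ for the weights $Q_{max}\,c$ and $P_{max}\,t$

---

**Theorem 2.** *Algorithm 1 stores $O(n\Lambda)$ edges during the pass. Its summary $H$ is $\varepsilon$-safe, has the same Utopia and Nadir points as $G$, and contains a tree $T'$ with $\rho(T')\le(1+\varepsilon)\rho^*$. The algorithm runs in time polynomial in the input size and $1/\varepsilon$, and the returned tree has ratio at most $(1+\varepsilon)^2\rho^*$.*

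*Proof.* By (4) applied to a single order, line 3 maintains the Kruskal forest of the edges read so far. There are $O(\Lambda)$ such forests.

We verify the cut rule. Given a cut $D$ and $e\in D$, apply Lemma 3 with $\delta=\varepsilon$, $y=t_e$ and $\beta=t_e-\min_{f\in D}t_f$. Let $h$ be the first edge of $D$ in the order defined by the resulting $g$. Then $h\in H$ and $g(t_h)\le g(t_e)$. A strict inequality would give $t_h<\min_{f\in D}t_f$, so equality holds. Hence $c_h\le c_e$ and $t_h\le t_e+\varepsilon\beta$. By Theorem 1, $H$ is $\varepsilon$-safe.

The two additional orders give the two lexicographically optimal trees, which determine the Utopia and Nadir points. This also settles the case of line 6. Otherwise, applying (1) to a KS tree gives $T'$. In line 7, the largest regret of a tree $T$ equals $P_{max}Q_{max}\,\rho(T)$, which gives the last statement. □

The memory bound does not include line 7, which uses polynomial space. An exhaustive search of $H$ would stay within the bound, at the price of exponential time.

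### 3.3 Extension to $k$ objectives

Let $d=k-1$ and $\delta=\varepsilon/(4d)$. For every $(g_1,\dots,g_d)\in\Gamma_\delta^{\,d}$, take the lexicographic order by the key
$$\big(g_1(w_1(e)),\dots,g_d(w_d(e)),\,w_0(e)\big),\tag{5}$$
with ties broken by label.

The proof of Theorem 1 charged every error to a possible saving in time. Now a saving in one objective may come with a large loss in another, so savings cannot simply be added. We separate them one objective at a time, going through the key from right to left.

**Theorem 3.** *For every fixed $k\ge2$ and every $0<\varepsilon\le1$, the $O(\Lambda^{k-1})$ orders (5) give an $\varepsilon$-safe Kruskal summary of every edge set with weights in $[W]$.*

*Proof.* By (4), it suffices to prove (1) for $F=\emptyset$. Write $H=H(E)$ and fix a spanning tree $T$. Throughout the proof, $i,j,l\in\{1,\dots,d\}$. Let $r_i=\max\{R_i(T),1/2\}$. Choose $\sigma_0>0$ with $\delta\sigma_0r_i<1$ for all $i$. Put $\sigma_m=2^m\sigma_0$, and choose $M$ with $\sigma_Mr_i\ge W$ for all $i$.

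*Step 1: decomposing each edge at each scale.* For $e\in T$ and $0\le m\le M$, let
$$X(e,m)=\{h\in H:\ w_0(h)\le w_0(e),\ \ w_i(h)\le w_i(e)+\delta\sigma_mr_i\text{ for all }i\},$$
$$Z_j(e,m)=\{f\in E:\ w_j(f)<w_j(e)-\sigma_mr_j,\ \ w_i(f)\le w_i(e)+\delta\sigma_mr_i\text{ for all }i<j\}.$$
Choose each $g_i$ by Lemma 3, with $y=w_i(e)$ and $\beta=\sigma_mr_i$. The corresponding Kruskal tree joins the ends of $e$ by a path of edges $f\preceq e$. If the first $d$ entries of the keys of $f$ and $e$ agree, then $f\in X(e,m)$. If they first differ in entry $j$, then $f\in Z_j(e,m)$. Hence
$$\vec e=x_{e,m}+\sum_{j}z_{e,m,j},\qquad x_{e,m}\in\langle X(e,m)\rangle,\quad z_{e,m,j}\in\langle Z_j(e,m)\rangle.$$
All the sets $Z_j(e,M)$ are empty, so $x_{e,M}=\vec e$.

*Step 2: choosing a scale for each edge.* With $x_{e,-1}=0$, we have $\vec e=\sum_{m=0}^M(x_{e,m}-x_{e,m-1})$. By Lemma 1(1), there are indices $m_e$ such that the vectors
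$$y_e=x_{e,m_e}-x_{e,m_e-1}\in\langle X(e,m_e)\rangle$$
form a basis. Put $\tau_e=\sigma_{m_e}$ if $m_e\ge1$, and $\tau_e=0$ if $m_e=0$. Let $S=\sum_{e\in T}\tau_e$.

Every $h\in X(e,m_e)$ satisfies $w_i(h)\le w_i(e)+\delta\tau_er_i$. When $m_e=0$, this follows from integrality and the choice of $\sigma_0$. A second use of Lemma 1(1) therefore gives a spanning tree $T'\subseteq H$ with
$$w_0(T')\le w_0(T),\qquad w_i(T')\le w_i(T)+\delta Sr_i\quad\text{for all }i.\tag{6}$$
It remains to bound $S$.

*Step 3: splitting the basis vectors.* Define
$$U_i^+(e)=\langle f\in E:w_i(f)\le w_i(e)+\delta\tau_er_i\rangle,\qquad U_i^-(e)=\langle f\in E:w_i(f)\le w_i(e)-\tau_er_i/2\rangle.$$
Then $U_i^-(e)\subseteq U_i^+(e)$ and $y_e\in U_i^+(e)$ for all $i$. We claim that
$$y_e=\sum_jy_{e,j},\qquad y_{e,j}\in U_j^-(e),\qquad y_{e,j}\in U_i^+(e)\ \text{ for all }i<j.\tag{7}$$
If $m_e\ge1$, take $y_{e,j}=z_{e,m_e-1,j}-z_{e,m_e,j}$ and use $\sigma_{m_e-1}=\tau_e/2$. If $m_e=0$, then $U_1^-(e)=U_1^+(e)$, and we take $y_{e,1}=y_e$ and all other terms zero.

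Let $p_{e,j}=y_{e,1}+\dots+y_{e,j}$, with $p_{e,0}=0$. By (7),
$$p_{e,j-1}=y_e-\sum_{l\ge j}y_{e,l}\in U_j^+(e).\tag{8}$$

*Step 4: charging the scales to the regrets.* We construct disjoint sets $T_d,T_{d-1},\dots,T_1\subseteq T$, in this order. Just before $T_j$ is constructed, we maintain a basis in which $e$ is represented by $y_{e,l}$ if $e\in T_l$ for some $l>j$, and by $p_{e,j}$ otherwise. For $j=d$, this is the basis $(y_e)$.

Write $p_{e,j}=y_{e,j}+p_{e,j-1}$ for each edge not yet assigned. By Lemma 1(1), we can keep one of the two terms for each such edge, leave the other vectors unchanged, and still have a basis. Let $T_j$ be the set of edges for which $y_{e,j}$ is kept. This maintains the invariant.

In the new basis, the vector of each $e\in T_j$ lies in $U_j^-(e)$. By (7) and (8), the vector of every other edge $e$ lies in $U_j^+(e)$. Lemma 1(2) for objective $j$ gives
$$w_j^*\le w_j(T)+\delta Sr_j-\frac{r_j}{2}\sum_{e\in T_j}\tau_e.$$
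Since $R_j(T)\le r_j$, it follows that $\sum_{e\in T_j}\tau_e\le2(1+\delta S)$.

A basis cannot contain $p_{e,0}=0$, so the sets $T_1,\dots,T_d$ partition $T$. Summing over $j$ gives
$$S\le2d(1+\delta S)\le2d+S/2,$$
and thus $S\le4d$. By (6), $R_i(T')\le R_i(T)+\varepsilon r_i$. If $R_i(T)\ge1$, this is (1). If $R_i(T)=0$, then $R_i(T')\le1/2$, so $R_i(T')=0$. □

One summary therefore preserves, within $1+\varepsilon$, the minimum of every nondecreasing, positively homogeneous function of the regrets. The function may be chosen after the pass. Examples are min-max regret and $\max_iR_i(T)/N_i$ for any given positive ranges $N_i$. We do not claim that the Nadir point is preserved for $k\ge3$.

The proof uses only a linear representation and the fact that each element is spanned by the greedy elements that do not follow it. Hence Theorem 3 also holds for the bases of any matroid representable over a field.

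## 4 Lower bounds

An *$\alpha$-estimate* of a value $v$ is a number in $[v,\alpha v]$. Streaming algorithms may be randomized, and must succeed with probability at least $2/3$.

We use the standard reduction from the index problem. Suppose that one party holds $B$ bits and sends a single message, from which a second party must recover a bit of its choice with probability $2/3$. Then the message has $\Omega(B)$ bits [10]. In our reductions, the first part of the stream encodes the bits, the memory is the message, and the second part selects a bit. All graphs in this section are simple.

**Theorem 4.** *Let $0<\varepsilon\le1/2$ and $W\ge4/\varepsilon$.*

1. *A one-pass algorithm computing a $(1+\varepsilon)$-estimate of $\rho^*$ needs $\Omega(n\min\{n,\Lambda\})$ bits.*
2. *A family of orders whose summary always contains a tree of ratio at most $(1+\varepsilon)\rho^*$ has $\Omega(\Lambda)$ members.*
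3. *For fixed $k$, a family of orders whose summary is always $\varepsilon$-safe has $\Omega(\Lambda^{k-1})$ members.*

*Proof.* Define $a_0=0$ and $a_{i+1}=\lfloor(1+\varepsilon)a_i\rfloor+1$. Then $a_{i+1}>(1+\varepsilon)a_i$ and $a_i\le((1+\varepsilon)^i-1)/\varepsilon$. Let $L$ be the largest index with $2a_L+1\le W$. Since $a_{L+1}\ge W/2$, we have $L+1\ge\varepsilon^{-1}\ln(1+\varepsilon W/2)>2$. Hence $L=\Omega(\Lambda)$.

Take vertices $u_1,\dots,u_N$ and a path of cheap edges on $v_1,\dots,v_{N+2}$. Thus $n=2N+2$; for odd $n$, lengthen the path by one vertex. To *isolate* $u_j$ means to add the cheap edges $u_{j'}v_{N+1}$ for all $j'\ne j$. Lemma 2 then applies to the cut around $u_j$.

*Part 1.* Let $L'=\min\{L,N\}$. For $j\in[N]$ and $i\in[L']$, one bit decides whether the edge $u_jv_i$ is present, with weights $(1+a_i,\ 1+a_{L'+1-i})$. To select this bit, isolate $u_j$ and add the edges $u_jv_{N+1}$ and $u_jv_{N+2}$ with weights
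$$(1,\ 1+2a_{L'+1-i})\quad\text{and}\quad(1+2a_i,\ 1).$$
By Lemma 2, $P_{max}=2a_i$ and $Q_{max}=2a_{L'+1-i}$. Completing the cheap forest with $u_jv_i$ gives the ratio $1/2$. The two added edges give the ratio 1. An edge $u_jv_{i'}$ gives a ratio above $(1+\varepsilon)/2$, in cost if $i'>i$ and in time if $i'<i$. The estimate is therefore at most $(1+\varepsilon)/2$ exactly when $u_jv_i$ is present. So the algorithm needs $\Omega(NL')$ bits.

*Part 2.* Take $N=L$ and let all the edges $u_jv_i$ of Part 1 be present. If the summary omits one of them, then by (4) it still omits that edge after the edges selecting it are added. By Lemma 2, every tree in the new summary then has ratio above $(1+\varepsilon)\rho^*$. Hence all $NL$ edges are kept. A forest has at most $2N+1$ edges, so there are at least $L/3$ orders.

*Part 3.* We use the familiar geometric antichain from the theory of approximate Pareto sets [13]. Consider the $B=\binom{L+d}{d}$ vectors $(1+a_{i_0},\dots,1+a_{i_d})$ whose nonnegative indices sum to $L$. Take $N=B$, and join each $u_j$ to $v_1,\dots,v_B$ by edges with these weights.

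After $u_j$ is isolated, its edges give the regrets $(a_{i_0},\dots,a_{i_d})$. Of two distinct index vectors, each exceeds the other in some coordinate. So no edge at $u_j$ can replace another within $1+\varepsilon$. All $NB$ edges must be kept, which requires at least $B/3=\Omega(\Lambda^{k-1})$ orders. □

We finally turn to the rule of [12], which selects among supported trees only.

**Theorem 5.** *The summary of Algorithm 1 determines a $(2+2\varepsilon)$-estimate of $\rho^*_{SE}$. If $W\ge n^4$ and $\alpha<2$, then every one-pass algorithm computing an $\alpha$-estimate of $\rho^*_{SE}$ needs $\Omega(n^2)$ bits.*

*Proof.* A tree minimizing $P/P_{max}+Q/Q_{max}$ is supported, and its ratio is at most $2\rho^*$. Hence $\rho^*\le\rho^*_{SE}\le2\rho^*$. By Theorem 2, twice the KS value of $(V,H)$ is a $(2+2\varepsilon)$-estimate of $\rho^*_{SE}$.

For the lower bound, take two cheap paths, on $u_1,\dots,u_N$ and on $v_1,\dots,v_{N+2}$, again lengthening one if $n$ is odd. Number the $B=N^2$ pairs $u_jv_i$ with $i,j\in[N]$ by $x=1,\dots,B$. Bit $x$ decides whether the corresponding edge is present, with weight vector $p_x=(-x,\,2x^2)$. To select bit $x$, add the edges $u_1v_{N+1}$ and $u_1v_{N+2}$ with weight vectors
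$$p^-=(-x-B,\ 2x^2+4xB+1),\qquad p^+=(-x+B,\ 2x^2-4xB+1).$$
Translate all these vectors by $(2B+1,\,4B^2)$. Their entries then lie between 1 and $10B^2+1\le n^4$. By Lemma 2, it suffices to compare these vectors, and the translation plays no role.

The point $p^-$ is the unique minimizer of cost, and $p^+$ is the unique minimizer of time. Hence $P_{max}=2B$ and $Q_{max}=8xB$. Each $p_{x'}$ has its first coordinate strictly between those of $p^-$ and $p^+$, and its height above the segment $p^-p^+$ is
$$2x'^2-\big(2x^2+4x(x'-x)+1\big)=2(x'-x)^2-1.$$

If $p_x$ is absent, all the points $p_{x'}$ lie strictly above the segment. Only $p^-$ and $p^+$ are then supported, and $\rho^*_{SE}=1$. If $p_x$ is present, it is the only point below the segment, so it is supported. Its ratios are $1/2$ and $(4xB-1)/(8xB)$, and thus $\rho^*_{SE}\le1/2$. An $\alpha$-estimate with $\alpha<2$ distinguishes the two cases, so $\Omega(B)=\Omega(n^2)$ bits are needed. □

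## 5 Conclusion

This paper studied which edges must be kept when spanning trees are compared from the Utopia point. For two objectives with integer weights, the safe subgraphs are exactly those that satisfy a cut rule. For any fixed $k$, a family of $O(\Lambda^{k-1})$ Kruskal runs chosen in advance produces a safe subgraph, and this number is optimal for $\varepsilon\le1/2$ and $W\ge4/\varepsilon$. In one pass, the KS value over all trees can be approximated arbitrarily well with a near-linear number of stored edges. Its restriction to supported trees cannot, once $W\ge n^4$.

Two questions remain open. The proof of Theorem 3 uses vectors that need not correspond to edges, and we do not know whether the theorem holds for matroids that are not representable. We also do not know whether a $(1+\varepsilon)$-estimate of the KS value can be maintained in polylogarithmic time per edge insertion or deletion.
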